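# The Price of Convexity in Quantized and Pruned Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Agnostic Sparsified Training (MAST) minimizes the expected loss of a randomly sketched model. Because its sketches are linear, this objective inherits the convexity and smoothness of the loss. Extending the formulation to quantization and magnitude pruning was left open. We show that both extensions exist and determine their exact asymptotic cost. An unbiased quantizer of $d$ weights with variance $\omega$ can preserve convexity with $(1+o(1))\frac{\log_2 d}{2(1+\omega)}$ bits per weight, and no codebook or rounding rule can use fewer. Without convexity, $O(1)$ bits suffice. Logarithmically many bits remain necessary for losses with condition number $1.01$, or if only smoothness has to be preserved. For pruning a fraction $q$ of a compressible model, the smallest relative variance compatible with convexity is $q^2/(1-q^2)$, the variance of Dropout at rate $q^2$. Both optima are attained by explicit compressors.

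## 1 Introduction

Supervised learning is usually posed as minimizing a loss $f:\mathbb R^d\to\mathbb R$. If the weights are compressed before they are used, the relevant problem is instead

$$\min_x\ \big[f_{\mathcal C}(x):=\mathbb E f(\mathcal C(x))\big],\tag{1}$$

where $\mathcal C$ is a randomized compressor. Demidovich et al. (2025) introduced (1), under the name MAST, for $\mathcal C(x)=v+\mathbf S(x-v)$ with a pre-trained model $v$ and a random matrix $\mathbf S$. We translate so that $v=0$. Their theory rests on the fact that $f_{\mathcal C}$ is convex, smooth or strongly convex whenever $f$ is (their Lemmas 1–3). They conclude by asking for an extension to nonlinear compressors that would cover quantized training and magnitude pruning.

The obvious candidates fail. Rounding to the nearest grid point and Top-$K$ make (1) discontinuous. Stochastic rounding to $\mathbb Z^2$ turns the convex loss $(x_1-x_2)^2$ into $x_1+x_2-2x_1x_2$ on the unit square. We therefore ask: **how well can any compressor perform if (1) must be convex for every convex loss?**

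### 1.1 Motivating examples

**Quantized training.** Kwun et al. (2025) train on (1) with stochastic rounding, which leaves only stationarity guarantees. Défossez et al. (2022) replace rounding by additive noise, so their objective is not the loss of a quantized model. We seek an objective that is convex and is exactly such a loss.

**Magnitude pruning.** A linear sketch chooses its mask without looking at the weights. Dropout at rate $q$ has relative variance $q/(1-q)$ even on a model that is already very sparse, where Top-$K$ makes no error. We determine how much of this gap a convex formulation can close.

**Contributions.**

- We find the optimal bit rate of convex quantization, including the leading constant, at every variance level (Theorem 1). The optimal quantizer also preserves smoothness and strong convexity.
- We prove that $\Omega(\log d)$ bits per weight are still needed for well-conditioned losses, and for smoothness alone (Theorem 2).
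- We find the optimal error of convex pruning on compressible models, for biased and unbiased compressors (Theorem 3).
- We characterize the unbiased coordinatewise compressors that preserve convexity in all dimensions (Lemma 2).

**Paper organization.** Section 2 defines the compressors and Section 3 gives their basic properties. Sections 4 and 5 treat quantization and pruning. The proofs are in the Appendix.

## 2 Compressors

A *compressor* assigns measurably to each $x$ in a convex domain the law of a random vector $\mathcal C(x)\in\mathbb R^d$, with

$$M(x):=\mathbb E\|\mathcal C(x)\|^2<\infty .$$

It is *unbiased* if $\mathbb E\,\mathcal C(x)=x$. A function $F$ is *$L$-smooth* if both functions $\frac L2\|\cdot\|^2\pm F$ are convex, that is, if its gradient is $L$-Lipschitz.

**Definition 1.** A compressor is *convex* if $f_{\mathcal C}$ is convex for every convex $f:\mathbb R^d\to\mathbb R$.

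All linear sketches are convex. We study two nonlinear classes.

**Definition 2.** A *quantizer* is a compressor on the unit ball with values in a countable codebook that has a prefix-free binary code. Its *rate* and *variance* are

$$b(\mathcal C)=\frac1d\sup_{\|x\|\le1}\mathbb E\,\mathrm{length}(\mathcal C(x)),\qquad \sup_{\|x\|\le 1}\mathbb E\|\mathcal C(x)-x\|^2 .$$

This covers integer and floating-point formats, shared scales, vector codebooks and entropy coding. The bits must determine the model, so any random seed needed for decoding counts toward the length.

**Definition 3.** A *$p$-sparsifier with constant $\Lambda$* is a compressor on $\mathbb R^d$ such that, for all $x$,

$$\mathbb P\big(\|\mathcal C(x)\|_0>pd\big)\le d^{-4},\qquad M(x)\le\Lambda\|x\|^2 .$$

Rand-$K$ and Top-$K$ with $K\le pd$ are examples. So is Dropout with any fixed keep probability below $p$, once $d$ is large. Every contractive compressor satisfies the second condition with $\Lambda=4$.

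## 3 Problem properties

**Lemma 1.**

1. In Definition 1 it suffices to test Lipschitz convex losses. It also suffices to test smooth strongly convex losses.
2. A convex compressor has an affine mean.
3. Suppose $\mathcal C$ is convex and $2\mu\mathbf I\preceq\nabla^2M\preceq 2L\mathbf I$. If $f$ is $L_f$-smooth, then $f_{\mathcal C}$ is $LL_f$-smooth. If $f$ is $\mu_f$-strongly convex, then $f_{\mathcal C}$ is $\mu\mu_f$-strongly convex.
4. If $\mathcal C$ is unbiased and $f$ is convex and $L_f$-smooth, then $f(x)\le f_{\mathcal C}(x)\le f(x)+\frac{L_f}2\mathbb E\|\mathcal C(x)-x\|^2$.

Convexity is also what rules out spurious stationary points. Suppose $\mathcal C$ is unbiased and $f_{\mathcal C}$ is differentiable but not convex. Then its tangent plane at some $x_0$ is not a global lower bound. Replace $f$ by $f-\langle\nabla f_{\mathcal C}(x_0),\cdot\rangle$, which has the same curvature. Now $x_0$ is a stationary point of (1) that is not a minimizer.

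For independent coordinates, convexity can be checked on a single hinge function.

**Lemma 2 (Hinge criterion).** Suppose $\mathcal C(x)$ has independent coordinates and an affine mean. If each function

$$G_i(x,y)=\mathbb E\,(\mathcal C_i(x)-y)_+$$

is jointly convex in $(x,y)$, then $\mathcal C$ is convex. Conversely, suppose an unbiased compressor $c$ on $\mathbb R$, applied independently to each coordinate, is convex in every dimension. Then $\mathbb E(c(a)-y)_+$ is jointly convex in $(a,y)$.

## 4 Quantized training

Let $b^\star(d,\omega)$ be the infimum of the rates of convex unbiased quantizers with variance at most $\omega$. Without convexity, stochastic rounding to a grid of spacing $2\sqrt{\omega/d}$ has rate $O_\omega(1)$.

**Theorem 1.** For every fixed $\omega>0$, as $d\to\infty$,

$$b^\star(d,\omega)=\frac{\log_2 d}{2(1+\omega)}+O_\omega(\log\log d).$$

Algorithm 1 attains this rate. Its objective $f_{\mathcal C}$ is $(1+\omega)L_f$-smooth whenever $f$ is $L_f$-smooth, and $\mu_f$-strongly convex whenever $f$ is.

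> **Algorithm 1: Convex quantizer**
>
> **Parameters:** $K\le d$ and $\eta\in(0,1/6]$. Set $\sigma^2=\eta/(3K)$ and $h=\sigma^2/12$.
>
> 1. Choose a uniformly random cyclic interval $I$ of $K$ coordinates.
> 2. Draw independent $N\sim\mathcal N(0,\mathbf I_K)$ and $\Gamma\sim\mathrm{Gamma}(2,1)$.
> 3. Set $\tau=\sigma^2\exp(\|x_I\|^2)$ and $Y=x_I+\sqrt{\tau/\Gamma}\,N$.
> 4. Round each coordinate of $Y$, independently and without bias, to an adjacent point of $h\mathbb Z$.
> 5. Output $d/K$ times the rounded vector on $I$, and zero elsewhere.

The smoothness constant is the one MAST gives for a linear sketch of the same variance. The two halves of the proof work as follows.

**1.** In Algorithm 1, the noise scale is a strongly convex function of the weights. This adds curvature to (1) in every direction, in proportion to the expected gap between the loss and its tangent plane. The heavy tail of the noise lets us bound the negative curvature caused by rounding by the same gap.

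**2.** For the lower bound, we move $x$ along a random walk. Convexity lets us couple the quantized models into a martingale. The final codeword must then reveal about $d/(2(1+\omega)j)$ nats about the $j$-th step from the end. This holds for walks of nearly $d$ steps, and the harmonic sum gives the rate.

Allowing bias does not remove the logarithm. Suppose a convex quantizer has mean squared error at most $1-\alpha$ on the unit ball. Its mean is $Ax+a_0$, and testing $\pm x$ gives $\|A-\mathbf I\|\le\sqrt{1-\alpha}$. Then $A^{-1}(\mathcal C-a_0)$ is convex and unbiased, with the same rate and variance at most $4/\alpha^2$.

Restricting the class of losses does not remove it either.

**Theorem 2.** Fix $\omega>0$, $\kappa>1$ and $L\ge1$. Let $\mathcal C$ be an unbiased quantizer with variance at most $\omega$ that has at least one of these properties:

- **(a)** $f_{\mathcal C}$ is convex for every smooth strongly convex $f$ with $L_f/\mu_f\le\kappa$.
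- **(b)** $f_{\mathcal C}$ is $LL_f$-smooth for every convex $L_f$-smooth $f$.

Then $b(\mathcal C)\ge c\log d$ for all $d\ge d_0$, where $c>0$ and $d_0$ depend only on $\omega,\kappa,L$.

Thus, at a fixed number of bits per weight, neither the convexity lemma of MAST nor its dimension-free smoothness lemma can hold for large models.

### 4.1 Discussion of related works

**Compressed weights.** Gradient descent with compressed iterates is known to reach a neighborhood of the solution (Khaled & Richtárik, 2019). Gradients at compressed weights can lead to a suboptimal point even in one dimension (Dorfman et al., 2023). These works analyze algorithms for $f$. The closest formulation to ours is that of Kwun et al. (2025), whose objective need not be convex. We know of no earlier rate bounds for convex quantizers.

**Bits and variance.** Without convexity, the trade-off is understood and is dimension-free per coordinate (Alistarh et al., 2017; Safaryan et al., 2022). Theorem 1 separates the two settings by a factor of order $\log d$.

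**Preserving convexity.** Dughmi et al. (2011) introduced rounding schemes with concave expected welfare for particular classes of valuations. Janson & Tysk (2004) studied which diffusions preserve convexity. Our lower bounds use Strassen's theorem and the control of correlation by mutual information (Russo & Zou, 2016). Summing information over scales is related to the chaining method of Asadi et al. (2018).

## 5 Magnitude pruning

Fix a kept fraction $p\in(0,1)$ and put $q=1-p$. Magnitude information should help most on models that are already sparse. Let $u$ be uniform among the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. When $s\le K=pd$, Top-$K$ reproduces $u$ exactly. Rand-$K$ has mean squared error $q$ without rescaling and $q/(1-q)$ with it.

**Theorem 3.** Let $\varepsilon>0$.

**(i)** For every $\Lambda$ there is $s_0=s_0(p,\Lambda,\varepsilon)$ such that, whenever $d\ge s\ge s_0$, every convex $p$-sparsifier with constant $\Lambda$ satisfies

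$$\mathbb E\|\mathcal C(u)-u\|^2\ge q^2-\varepsilon .$$

If $\mathcal C$ is unbiased, the bound improves to $q^2/(1-q^2)-\varepsilon$.

**(ii)** There are $\eta,\Lambda,\delta>0$, depending only on $p$ and $\varepsilon$, such that for all large $d$, Algorithm 2 is a convex unbiased $p$-sparsifier with constant $\Lambda$, and

$$\mathbb E\|\mathcal C(x)-x\|^2\le\Big(\frac{q^2}{1-q^2}+\varepsilon\Big)\|x\|^2\qquad\text{whenever }\|x\|_1^2\le\delta d\,\|x\|^2 .$$

On the same vectors, $(1-q^2)\,\mathcal C$ has mean squared error at most $(q^2+\varepsilon)\|x\|^2$.

> **Algorithm 2: Convex magnitude pruning**
>
> **Parameter:** $\eta\in(0,p/2)$. Set $r=p-2\eta$ and $\tau=\|x\|_1/(\eta d)$.
>
> Treat each coordinate $a=x_i$ independently.
>
> - If $|a|\le\tau$, output $(a+\tau)/r$ or $(a-\tau)/r$ with probability $r/2$ each, and $0$ otherwise.
> - If $|a|>\tau$, output $\operatorname{sign}(a)(|a|+\tau)/r$ with probability $r/2$, and $\operatorname{sign}(a)(|a|-\tau)/(2-r)$ otherwise.

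Part (ii) covers all $\delta d$-sparse vectors, so both constants in part (i) are sharp. At 50% pruning the optimal unbiased variance is $1/3$, against $1$ for Dropout. At 10% it is $1/99$, against $1/9$. By Lemma 1(4), the bound on $\min f_{\mathcal C}-\min f$ improves by the same factor when the minimizer of $f$ is compressible.

The gain has two limits. As $q\to1$ it tends to a factor of two, so convex pruning cannot approach Top-$K$ at high sparsity. Also, Algorithm 2 is worse than Dropout on vectors whose entries all have the same magnitude.

### 5.1 Discussion of related works

Sampling coordinates in proportion to magnitude minimizes variance (Wangni et al., 2018). Other magnitude-based approaches include Targeted Dropout (Gomez et al., 2019), pruning with feedback (Lin et al., 2020) and CrAM (Peste et al., 2023). They are not designed to give a convex objective. Theorem 3(i) shows that no redesign of the sparsifier can achieve convexity while keeping near-zero error on sparse models. Lemma 2 builds on the classical theory of stochastic convexity (Shaked & Shanthikumar, 2007).

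## 6 Conclusions and future work

MAST extends to quantization and magnitude pruning, and Theorems 1 and 3 give the exact asymptotic cost of keeping it convex. The results concern the objective, and the lower bounds are worst-case over losses. They leave open whether narrower classes, such as generalized linear models, admit convex quantizers of constant rate. We have also not studied the iteration complexity of minimizing the new objectives.

# Appendix

## A Basic facts

Write $\mu\le_{\rm cx}\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all convex $f$. Entropy and information are in nats.

**Fact 1** (Strassen, 1965). If $\mu\le_{\rm cx}\nu$ have finite means, there is a coupling $Z\sim\mu$, $Z'\sim\nu$ with $\mathbb E[Z'\mid Z]=Z$. It can be chosen measurably in a parameter (Leskelä & Vihola, 2017). The same is true of optimal couplings for the Wasserstein distance $W_2$ (Villani, 2009, Chapter 5).

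**Fact 2** (Shaked & Shanthikumar, 2007). For real laws with equal means and quantile functions $Q,Q'$, the order $\le_{\rm cx}$ is equivalent to $\int_{1-\theta}^1Q\le\int_{1-\theta}^1Q'$ for all $\theta\in(0,1)$. The order is preserved by independent products.

**Fact 3.** Let $\pi$ be uniform on the unit sphere of $\mathbb R^k$. A law $\nu$ on this sphere with mean $m$ has $\mathrm{KL}(\nu\|\pi)\ge k\|m\|^2/2$. This follows from $\int e^{\langle\lambda,z\rangle}d\pi(z)\le e^{\|\lambda\|^2/(2k)}$ and the variational formula for KL, with $\lambda=km$.

**Fact 4.** For laws with finite second moments,

$$\tfrac12W_2^2(\mu,\nu)\le\sup\Big\{\int g\,d(\mu-\nu):\ g\text{ is 2-smooth}\Big\}.$$

This is Rio's inequality, extended to $\mathbb R^d$ by Bołbotowski & Bouchitté (2025). We include a proof using the regularization of Lasry & Lions (1986).

*Proof.* By Kantorovich duality, it suffices to find a 2-smooth $g$ with $\varphi\le g\le\psi$ for any bounded continuous pair satisfying $\varphi(y)-\psi(z)\le\frac12\|y-z\|^2$. Put

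$$\psi_1(w)=\inf_z\big[\psi(z)+\tfrac12\|w-z\|^2\big],\qquad g(y)=\sup_w\big[\psi_1(w)-\|w-y\|^2\big].$$

Then $\varphi\le\psi_1\le g\le\psi$, and $g+\|\cdot\|^2$ is a supremum of affine functions. Moreover,

$$g(y)-\|y\|^2=\sup_w\big[\psi_1(w)-\tfrac12\|w\|^2-\tfrac12\|w-2y\|^2\big]$$

is concave, because the bracket is jointly concave in $(w,y)$. ∎

## B Proofs for Section 3

**Proof of Lemma 1.**

1. A convex function is an increasing limit of Lipschitz convex functions, so monotone convergence applies. A Lipschitz convex function is a uniform limit of its smooth Moreau envelopes. Add $\epsilon\|\cdot\|^2$ to these and let $\epsilon\to0$.
2. Test linear losses and their negatives.
3. The functions $\frac{L_f}2M\pm f_{\mathcal C}$, respectively $f_{\mathcal C}-\frac{\mu_f}2M$, are convex by Definition 1.
4. Use Jensen's inequality and the quadratic upper bound on $f$ at $x$. ∎

**Proof of Lemma 2.** Let $Q_{i,x}$ be the quantile function of $\mathcal C_i(x)$. For $\theta\in(0,1)$,

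$$\int_{1-\theta}^1Q_{i,x}=\min_y\,[\theta y+G_i(x,y)],$$

which is convex in $x$. Fix $x=(1-\lambda)x^0+\lambda x^1$. With independent $\xi_i$ uniform on $(0,1)$, set $Y_i^j=Q_{i,x^j}(\xi_i)$ for $j=0,1$. The variable $(1-\lambda)Y_i^0+\lambda Y_i^1$ has quantile function $(1-\lambda)Q_{i,x^0}+\lambda Q_{i,x^1}$ and the same mean as $\mathcal C_i(x)$. Fact 2 gives $\mathcal C(x)\le_{\rm cx}(1-\lambda)Y^0+\lambda Y^1$. Hence, for convex $f$,

$$f_{\mathcal C}(x)\le\mathbb Ef\big((1-\lambda)Y^0+\lambda Y^1\big)\le(1-\lambda)f_{\mathcal C}(x^0)+\lambda f_{\mathcal C}(x^1).$$

For the converse, take $f(z)=\big(z_1-\frac1{d-1}\sum_{i\ge2}z_i\big)_+$. The convex functions $(a,y)\mapsto f_{\mathcal C}(a,y,\dots,y)$ converge pointwise to $\mathbb E(c(a)-y)_+$ as $d\to\infty$. ∎

## C Upper bound in Theorem 1

Let $\mathcal Q$ be the compressor on the unit ball of $\mathbb R^K$ given by steps 2–4 of Algorithm 1. It is unbiased. Throughout, $\partial^2$ denotes the second derivative in $x$ along a fixed unit direction.

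The conditional noise variance $t=\tau(x)/\Gamma$ has density

$$\psi(t)=\tau^2t^{-3}e^{-\tau/t},\qquad\text{with}\quad \mathbb E\,t=\tau,\quad\mathbb E\,t^{-1}=2/\tau .$$

The joint density of $(t,Y)$ is $k_x(t,y)=\psi(t)(2\pi t)^{-K/2}e^{-\|y-x\|^2/(2t)}$. On the unit ball, $2\tau\le\partial^2\tau\le6\tau\le1$. Therefore $\partial^2\ln k_x=4-(1+\partial^2\tau)/t\ge-2/t$, and

$$\partial^2k_x=k_x\big(\partial^2\ln k_x+(\partial\ln k_x)^2\big)\ge-2k_x/t.\tag{2}$$

Integrals of functions of linear growth against $k_x$ can be differentiated under the integral sign. The factor $e^{-\tau/t}$ controls small $t$, and $t^{-3}$ controls large $t$.

### C.1 Convexity

Let $f$ be convex and Lipschitz, and fix the point $x$ where we differentiate. Subtracting a supporting affine function from $f$ does not change $\partial^2f_{\mathcal Q}$. We may thus assume $f\ge0$ and $f(x)=0$. Write

$$f_{\mathcal Q}(x)=\mathbb Ef(Y)+\mathbb E\,R(Y),\qquad R(y)=\mathbb Ef(\mathrm{round}(y))-f(y).$$

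**The noise adds curvature.** The function $\Phi(x,s)=\mathbb Ef(x+sN/\sqrt\Gamma)$ is jointly convex, and smooth for $s>0$. At our point $\Phi(x,0)=0$, so $s\,\partial_s\Phi\ge\Phi\ge0$. The scale $s(x)=\sigma e^{\|x\|^2/2}$ satisfies $\partial^2s\ge s$. By the chain rule,

$$\partial^2\,\mathbb Ef(Y)\ge(\partial_s\Phi)\,\partial^2s\ge\mathbb Ef(Y).\tag{3}$$

**Rounding removes less.** Each rounding error is centered and lies in $[-h,h]$. It is therefore dominated in convex order by a uniform sign times $h$. That variable is dominated by $\mathcal N(0,\pi h^2/2)$, as is seen by conditioning the Gaussian on its sign. With $t_0=2h^2$, Jensen's inequality and Fact 2 give

$$0\le R(y)\le\mathbb Ef(y+\sqrt{t_0}\,N)-f(y).$$

Put $\Psi(t)=\mathbb Ef(x+\sqrt tN)\ge0$ and $w(t)=\psi(t)/t$, with $w=0$ on $(-\infty,0]$. By (2) and $R\ge0$,

$$\partial^2\,\mathbb ER(Y)\ge-2\int_0^\infty w(t)\big[\Psi(t+t_0)-\Psi(t)\big]dt=-2\int_0^\infty\big[w(t-t_0)-w(t)\big]\Psi(t)\,dt .$$

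The derivative $(\ln w)'=\tau/t^2-4/t$ is nonnegative for $t\le\tau/4$ and is at least $-4/\tau$ everywhere. So the last bracket is nonpositive for $t\le\tau/4$. For $t>\tau/4$, since $4t_0\le\tau$, it is at most

$$(e^{4t_0/\tau}-1)\,w(t)\le\frac{8t_0}\tau\cdot\frac{4\psi(t)}\tau .$$

Using $\int\psi\Psi=\mathbb Ef(Y)$ and $\tau\ge12h$, we get

$$\partial^2\,\mathbb ER(Y)\ge-\frac{128h^2}{\tau^2}\,\mathbb Ef(Y)\ge-\frac89\,\mathbb Ef(Y).$$

With (3), this gives $\partial^2f_{\mathcal Q}\ge0$. By Lemma 1(1), $\mathcal Q$ is convex.

### C.2 Variance, smoothness and rate

The second moment of $\mathcal Q$ is $M_{\mathcal Q}(x)=\|x\|^2+K\tau(x)+\mathbb ER_0(Y)$, where $0\le R_0\le Kh^2/4$ is the rounding variance. Since $K\tau\le e\eta/3$, the variance of $\mathcal Q$ is at most $\eta$.

The function $\partial^2k_x$ integrates to zero, and by (2) its negative part has integral at most $4/\tau$. Hence $|\partial^2\mathbb ER_0(Y)|\le Kh^2/\tau\le K\tau/144$, and

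$$2\le\partial^2M_{\mathcal Q}\le2+6\eta .$$

Encode $z=\mathcal Q(x)/h\in\mathbb Z^K$ with a Shannon code for the law proportional to $e^{-\|z\|_1/m}$, where $m=1/(h\sqrt K)=36\sqrt K/\eta$. The normalizing constant is at most $(3m)^K$, and $\mathbb E\|z\|_1/m\le K\sqrt{1+\eta}$. The expected length is therefore at most $K(\log_2(\sqrt K/\eta)+10)$.

For large $d$, set

$$\epsilon=\frac1{\ln d},\qquad K=\Big\lceil\frac d{1+\omega-\epsilon}\Big\rceil,\qquad\eta=\frac\epsilon{3(1+\omega)^2}.$$

Algorithm 1 is a fixed mixture of compositions of $\mathcal Q$ with linear maps, so it is convex. It is unbiased, with $M(x)=(d/K)^2\,\mathbb E_IM_{\mathcal Q}(x_I)$. Its variance is thus at most $d/K-1+(d/K)^2\eta\le\omega$, and

$$2\mathbf I\preceq\nabla^2M\preceq\frac dK(2+6\eta)\mathbf I\preceq2(1+\omega)\mathbf I .$$

Lemma 1(3) gives the smoothness and strong convexity claims. Encoding $I$ takes $\lceil\log_2d\rceil$ more bits, so the rate is at most $\frac{\log_2d}{2(1+\omega)}+O_\omega(\log\log d)$. ∎

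## D Lower bounds for quantizers

### D.1 A coupled random walk

Let $\mathcal C$ be an unbiased quantizer with finite rate and variance at most $\omega$. Write $\mu_x$ for the law of $\mathcal C(x)$. Suppose we have chosen, measurably in $(x,w)$, a coupling of $\mu_x$ with

$$\nu_{x,w}=\tfrac12\mu_{x+w}+\tfrac12\mu_{x-w}.$$

Extend it by a sign $T$ that records the mixture component.

Fix $r_0\ge0$ and step lengths $\ell_1,\dots,\ell_J$ with $r_0^2+\sum_j\ell_j^2\le1$. Let $X_0$ be uniform on the sphere of radius $r_0$, and draw $Z_0\sim\mu_{X_0}$. Let $\mathcal F_j$ denote the history through step $j$. Step $j$ is as follows.

1. Given $\mathcal F_{j-1}$, draw $V_j$ uniformly from the unit sphere of $X_{j-1}^\perp$.
2. Draw $(T_j,Z_j)$ from the coupling for $(X_{j-1},\ell_jV_j)$, conditioned on its first component being $Z_{j-1}$.
3. Put $U_j=T_jV_j$ and $X_j=X_{j-1}+\ell_jU_j$.

We check by induction that $Z_j$ has law $\mu_{X_j}$ given $X_j$. If this holds for $j-1$, then $Z_{j-1}$ also has law $\mu_{X_{j-1}}$ given $(X_{j-1},V_j)$. Hence $T_j$ is uniform given $(X_{j-1},V_j)$, and $Z_j$ has law $\mu_{X_j}$ given $(X_{j-1},V_j,T_j)$. It also follows that $X_j$ is uniform on the sphere of squared radius $r_0^2+\sum_{i\le j}\ell_i^2$.

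**Lemma 3.** Put $D_j=Z_J-Z_{j-1}$. Then

$$\mathbb E\langle U_j,Z_j-Z_{j-1}\rangle\ge\ell_j-\sqrt{\omega/(d-1)},\tag{4}$$

$$b(\mathcal C)\,d\ln2\ \ge\ \frac{d-1}2\sum_{j=1}^J\frac{(\mathbb E\langle U_j,D_j\rangle)^2}{\mathbb E\|D_j\|^2}-J\ln2,\tag{5}$$

where $0/0$ is read as $0$.

*Proof.* Unbiasedness gives $\mathbb E\langle U_j,Z_j\rangle=\mathbb E\langle U_j,X_j\rangle=\ell_j$. Also $|\langle U_j,Z_{j-1}\rangle|=|\langle V_j,Z_{j-1}-X_{j-1}\rangle|$, whose second moment is at most $\omega/(d-1)$. This proves (4).

The source coding inequality and the chain rule give

$$b(\mathcal C)\,d\ln2\ge H(Z_J)\ge\sum_{j=1}^JI(Z_J;U_j\mid\mathcal F_{j-1}).$$

Let $\pi_j$ be the conditional law of $V_j$ in step 1. Since $U_j=\pm V_j$, its law given $\mathcal F_{j-1}$ has density at most $2$ with respect to $\pi_j$. By the chain rule for KL and Fact 3,

$$I(Z_J;U_j\mid\mathcal F_{j-1})+\ln2\ \ge\ \mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U_j\mid Z_J,\mathcal F_{j-1})\,\|\,\pi_j\big)\ \ge\ \frac{d-1}2\,\mathbb E\big\|\mathbb E[U_j\mid Z_J,\mathcal F_{j-1}]\big\|^2 .$$

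The vector $D_j$ is determined by $Z_J$ and $\mathcal F_{j-1}$. By Cauchy–Schwarz, the last expectation is at least $(\mathbb E\langle U_j,D_j\rangle)^2/\mathbb E\|D_j\|^2$. Summing over $j$ proves (5). ∎

### D.2 Lower bound in Theorem 1

If $\mathcal C$ is convex, then $\mu_x\le_{\rm cx}\nu_{x,w}$. Use the couplings from Fact 1, so that $(Z_j)$ is an $(\mathcal F_j)$-martingale. Set

$$\epsilon=\frac1{\ln d},\qquad n=\Big\lfloor\frac{\epsilon^2(d-1)}{1+\omega}\Big\rfloor,$$

and run $n$ steps of length $n^{-1/2}$ from the origin. The numbers $m_j=\mathbb E\|Z_j\|^2$ lie in $[j/n,\ j/n+\omega]$.

Let $J\in\{0,\dots,n\}$ minimize $m_j-(1+\omega+\epsilon)j/n$. This index is deterministic. The value at $n$ is at most $-\epsilon$, and the value at $J$ is at least $-(\omega+\epsilon)J/n$. Thus $J\ge\epsilon n/(\omega+\epsilon)$, so $\ln J\ge\ln d-O_\omega(\ln\ln d)$.

For $j\le J$, the martingale property and the choice of $J$ give

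$$\mathbb E\|D_j\|^2=m_J-m_{j-1}\le(1+\omega+\epsilon)\,\frac{J-j+1}n .$$

Since $U_j$ is $\mathcal F_j$-measurable, the martingale property and (4) also give

$$\mathbb E\langle U_j,D_j\rangle=\mathbb E\langle U_j,Z_j-Z_{j-1}\rangle\ge(1-\epsilon)\,n^{-1/2}.$$

Apply (5) to the first $J$ steps:

$$b(\mathcal C)\,d\ln2\ge\frac{(d-1)(1-\epsilon)^2}{2(1+\omega+\epsilon)}\sum_{i=1}^J\frac1i-n\ln2\ge\frac{d\ln d}{2(1+\omega)}-O_\omega(d\ln\ln d).\qquad∎$$

### D.3 Proof of Theorem 2

Under either hypothesis, there are a constant $\lambda\ge1$ and a convex function $\Pi$ on the unit ball, with $0\le\Pi\le\lambda$, such that $g_{\mathcal C}+\Pi$ is convex for every 2-smooth $g$.

- Under (a), put $\theta=(\kappa-1)/(\kappa+1)$. The loss $\|\cdot\|^2+\theta g$ has condition number at most $\kappa$. Take $\Pi=M/\theta$ and $\lambda=(1+\omega)/\theta$.
- Under (b), write $g=(g+\|\cdot\|^2)-\|\cdot\|^2$ to see that $g_{\mathcal C}$ is $6L$-smooth. Take $\Pi=3L\|\cdot\|^2$ and $\lambda=3L$.

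Fact 4 now gives

$$W_2^2(\mu_x,\nu_{x,w})\le\Pi(x+w)+\Pi(x-w)-2\Pi(x).\tag{6}$$

Let $m(s)$ be the mean of $\Pi$ on the sphere of radius $\sqrt s$. It is continuous and nondecreasing on $[0,1/2]$. Let $s_*$ minimize $m(s)-4\lambda s$ on this interval. Comparing with $s=1/2$ shows $s_*\ge1/4$. By minimality, $m(s_*)-m(s)\le4\lambda(s_*-s)$ for all $s\le s_*$.

Run the walk with $W_2$-optimal couplings and step lengths $\ell_j=(32\sqrt\lambda)^{-j}$. Let $J$ be the last index with $\ell_J\ge4\sqrt{\omega/(d-1)}$, so that $J=\Theta_{\lambda,\omega}(\log d)$. Choose $r_0$ so that $\|X_J\|^2=s_*$. Since $s_*-\|X_{j-1}\|^2\le2\ell_j^2$, inequality (6) yields

$$\mathbb E\|Z_j-Z_{j-1}\|^2\le2\big[m(\|X_j\|^2)-m(\|X_{j-1}\|^2)\big]\le16\lambda\ell_j^2 .$$

By the triangle inequality in $L^2$, we have $\mathbb E\|Z_J-Z_j\|^2\le(\ell_j/4)^2$ and $\mathbb E\|D_j\|^2\le25\lambda\ell_j^2$. With (4), the first bound gives $\mathbb E\langle U_j,D_j\rangle\ge\ell_j/2$. Therefore (5) implies

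$$b(\mathcal C)\,d\ln2\ge J\Big(\frac{d-1}{200\lambda}-\ln2\Big)=\Omega_{\lambda,\omega}(d\log d).\qquad∎$$

## E Proof of Theorem 3

### E.1 Lower bound

Since $\mathcal C(0)=0$, Lemma 1(2) gives $\mathbb E\,\mathcal C(x)=Ax$ for a matrix $A$. Put $a=\operatorname{tr}A/d=\mathbb E\langle u,\mathcal C(u)\rangle$. Let $k=\lceil ps/2+s^{3/4}\rceil$ and $\theta=k/s$. For large $s$ we have $\theta\le1/2$. Define

$$f_u(y)=\max_{|B|\le k}\sum_{i\in B}u_iy_i,\qquad r_u(y)=f_u(y)-f_{-u}(y)-\langle u,y\rangle .$$

The function $f_u$ is convex, and $0\le f_u(y)\le\|y\|$. With $S=\operatorname{supp}u$, we have $|r_u(y)|\le\|y_S\|$. Moreover, $r_u(y)=0$ if at most $k$ of the products $u_iy_i$ are positive and at most $k$ are negative.

Fix $y$ with $\|y\|_0\le pd$. Each of these two counts has mean at most $ps/2$ over the choice of $u$. By Maclaurin's inequality, its moment generating function is at most that for sampling with replacement. Hoeffding's bound then gives $\mathbb P(r_u(y)\ne0)\le2e^{-2\sqrt s}$.

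Let $X\sim\mathcal N(0,\sigma^2\mathbf I)$ be independent of $u$, and set

$$\varphi(t)=\mathbb Ef_u(\mathcal C(X+tu)).$$

This function is nonnegative and convex, and it is differentiable by Gaussian smoothing. The symmetry $u\mapsto-u$ gives

$$\varphi(t)-\varphi(-t)=at+\mathbb E\,r_u(\mathcal C(X+tu)).$$

Differentiating the Gaussian density at $t=0$, we obtain

$$2\varphi'(0)=a+\sigma^{-2}\,\mathbb E\big[\langle X,u\rangle\,r_u(\mathcal C(X))\big].$$

Here $\mathcal C(X)$ is independent of $u$, so $\mathbb E\|\mathcal C(X)_S\|^2\le\Lambda s\sigma^2$. Also $\mathbb E\langle X,u\rangle^4=3\sigma^4$. Hölder's inequality with exponents $4,2,4$ bounds the last term in absolute value by

$$\beta=2\sqrt{\Lambda s}\,\big(2e^{-2\sqrt s}+s^{-4}\big)^{1/4}.$$

This bound does not depend on $\sigma$ or $d$, and it tends to zero as $s\to\infty$. Convexity gives $\varphi(1)\ge\varphi(0)+\varphi'(0)\ge(a-\beta)/2$. Each $(f_u)_{\mathcal C}$ is continuous with linear growth, so letting $\sigma\to0$ yields

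$$\mathbb Ef_u(\mathcal C(u))\ge(a-\beta)/2.\tag{7}$$

Put $\alpha_1=\frac1{2\theta}\ge\alpha_0=\frac1{2(1-\theta)}$ and

$$V=\frac1{4\theta(1-\theta)}=\frac{\alpha_1+\alpha_0}2=\theta\alpha_1^2+(1-\theta)\alpha_0^2 .$$

By Cauchy–Schwarz, $(\alpha_1-\alpha_0)f_u(y)+\alpha_0\langle u,y\rangle\le\sqrt V\,\|y\|$ for every $y$. At $y=\mathcal C(u)$, the left side has expectation at least $(a-\beta)V$ by (7). Hence $\mathbb E\|\mathcal C(u)\|^2\ge V(a-\beta)_+^2$, and

$$\mathbb E\|\mathcal C(u)-u\|^2\ge V(a-\beta)_+^2-2a+1\ge1-\frac1V-2\beta .$$

As $s\to\infty$, we have $V\to1/(p(2-p))=1/(1-q^2)$, so the right side tends to $q^2$. If $\mathcal C$ is unbiased, then $a=1$ and the middle expression tends to $q^2/(1-q^2)$. ∎

### E.2 Upper bound

Both cases of Algorithm 2 have mean $x_i$.

**Convexity.** For a finitely supported variable $W$, the value $\mathbb E(W-y)_+$ is the maximum of $\mathbb E[(W-y)\mathbf 1_{W>c}]$ over thresholds $c$. This gives

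$$G_i(x,y)=\max\Big\{0,\ \ \frac{x_i+\tau}2-\frac r2\,y,\ \ \frac{x_i+\tau}2-\Big(1-\frac r2\Big)y,\ \ x_i-y\Big\}.$$

If $|x_i|<\tau$, the four entries correspond to the four possible upper sets. If $x_i>\tau$, the third entry is redundant: it is at most the second for $y\ge0$ and at most the fourth for $y\le0$. If $x_i<-\tau$, the second is redundant: it is at most the first for $y\ge0$ and at most the third for $y\le0$. The case $|x_i|=\tau$ follows by continuity.

Since $\tau=\|x\|_1/(\eta d)$ is convex in $x$, each $G_i$ is jointly convex. By Lemma 2, $\mathcal C$ is convex.

**Sparsity.** At most $\eta d$ coordinates exceed $\tau$ in magnitude. Each other coordinate is nonzero independently with probability at most $r=p-2\eta$. Hoeffding's inequality gives $\mathbb P(\|\mathcal C(x)\|_0>pd)\le e^{-2\eta^2d}$, which is at most $d^{-4}$ for large $d$.

**Variance.** In the two cases of the algorithm, the second moment of a coordinate with value $a$ is

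$$\frac{a^2+\tau^2}r\qquad\text{and}\qquad\frac{(|a|+\tau)^2}{2r}+\frac{(|a|-\tau)^2}{2(2-r)},$$

respectively. In each case this is at most $(|a|+2\tau)^2/(r(2-r))$. Therefore

$$M(x)\le\frac1{r(2-r)}\Big(\|x\|+\frac{2\|x\|_1}{\eta\sqrt d}\Big)^2 .$$

This proves Definition 3 with $\Lambda=(1+2/\eta)^2/(r(2-r))$. If $\|x\|_1^2\le\delta d\|x\|^2$, choosing first $\eta$ and then $\delta$ small gives

$$M(x)\le\Big(\frac1{1-q^2}+\varepsilon\Big)\|x\|^2 .$$

Subtracting $\|x\|^2$ gives the variance bound. Finally, with $c=1-q^2$,

$$\mathbb E\|c\,\mathcal C(x)-x\|^2=c^2M(x)+(1-2c)\|x\|^2\le(q^2+\varepsilon)\|x\|^2.\qquad∎$$
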